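# Expressive Numbers of ReLU Neural Networks with One Wide Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum expressive number of an architecture is the largest $N$ such that arbitrary real outputs can be fitted at any $N$ distinct inputs. For single output ReLU networks with hidden widths $a_1,a_2$, Inoue proved that this number is at least $a_1a_2$, while counting parameters or linear regions leaves room for $(a_1+1)(a_2+1)$. We give explicit data showing that it never exceeds $a_1a_2+3a_1+2$, and we raise the lower bound to $a_1a_2+a_1+1$ for $a_2\ge3$. We then consider single output ReLU networks with any number $l\ge2$ of hidden layers, and let one width $a_i$ grow while the others stay fixed. If $i<l$ and $a_{i+1}\ge3$, the maximum expressive number is $(a_{i-1}+a_{i+1})a_i+O(1)$, where $a_0=1$. This matches the parameter count. If $i=l$, it is $a_{l-1}a_l+O(1)$, which falls short of the parameter count by one data point per neuron.

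**Keywords:** Neural Network, Expressive Number, Memorization Capacity, ReLU, Zigzag Function

## 1 Introduction

A basic question about a neural network is how many training data it is guaranteed to fit. The maximum expressive number, introduced by Inoue [7], answers this question in the worst case over both inputs and outputs. We write $\mathcal N(a_1,\dots,a_l)$ for this number when the network has ReLU activations, hidden widths $a_1,\dots,a_l$ and a single output. It does not depend on the input dimension.

For two hidden layers, Inoue [8] proved
$$a_1a_2\le \mathcal N(a_1,a_2)\le (a_1+1)(a_2+2).$$
A standard count of parameters lowers the right side to $(a_1+1)(a_2+1)$. These bounds agree to first order when both widths grow. They do not determine what is gained by widening one layer. For instance, when $a_1=3$, a neuron of the second layer might be worth three data points or four. Both the number of parameters and the number of linear regions suggest four.

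We show that the answer is three. In general,
$$a_1a_2+a_1+1\ \le\ \mathcal N(a_1,a_2)\ \le\ a_1a_2+3a_1+2,$$
where the upper bound holds for all widths and the lower bound for $a_2\ge3$. So Inoue's lower bound can be raised, but only by an amount bounded independently of $a_2$. For example, the range for $\mathcal N(3,1000)$ shrinks from $[3000,4004]$ to $[3004,3011]$. The obstruction is explicit: the inputs are $3,3^2,3^3,\dots$ and the outputs alternate between two values.

We answer the same question at every depth $l\ge2$. Put $a_0=1$ and fix all widths except $a_i$. Then
$$\mathcal N(a_1,\dots,a_l)=\begin{cases}(a_{i-1}+a_{i+1})\,a_i+O(1)&(i<l,\ a_{i+1}\ge3),\\ a_{l-1}\,a_l+O(1)&(i=l),\end{cases}$$
with constants depending on the fixed widths. In the first case, a neuron of a one-input network is worth one data point for each weight entering or leaving it. In the second case, only the entering weights count.

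Section 2 reviews earlier work and Section 3 fixes notation. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Appendix A.1 shows that the condition $a_2\ge3$ cannot be dropped.

## 2 Related Work

Expressive numbers are also studied under the names memorization capacity and finite sample expressivity. For one hidden layer, $\mathcal N(a_1)=a_1+1$ [5]. Constructions that fit on the order of $a_1a_2$ data with two hidden layers were given by Huang [6] for sigmoids and by Yun, Sra and Jadbabaie [15] for ReLU. The bound $a_1a_2$ of [8] is the closest earlier result. We borrow its ordering of the data and its alternating signs, and a similar ordering appears in [15]. Our new step is to choose the first layer's biases so that the second layer obtains one more interpolating function without using one more neuron. For well separated inputs and finitely many labels, deep networks can fit far more data [13, 14]. We make neither assumption.

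Upper bounds usually come from one of two counts. The first is the number of parameters, used for real outputs in [9] and for binary outputs in [12]. The second is the number of linear regions, which underlies the bound in [8]. With one input there are at most $\prod_i(a_i+1)$ regions, and this is attained when all widths are at least 3 [4]. Our upper bounds are smaller than both counts when the last hidden layer is wide enough, because they restrict where the boundaries of the regions can lie. In the opposite direction, Plonka, Riebe and Kolomoitsev [10] prescribe such boundaries in a model that also passes the input directly to later layers.

Siegel [11] showed that irregularly spaced inputs force the number of parameters to be at least proportional to the number of data. Rapidly growing sequences are also a known tool for testing semialgebraic properties [3]. Our argument for deep networks combines such sequences with a special case of a classical inequality of valuation theory [1], which we prove in the form needed.

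## 3 Preliminaries

Let $\sigma(t)=\max\{0,t\}$, applied to vectors coordinatewise. An $(n,a_1,\dots,a_l,1)$ network computes a function
$$T_{l+1}\circ\sigma\circ T_l\circ\dots\circ\sigma\circ T_1:\mathbb R^n\to\mathbb R,$$
where the $T_i$ are affine and $T_i$ takes values in $\mathbb R^{a_i}$ for $i\le l$. All widths are positive. A piecewise linear function is always continuous and has finitely many pieces. A *kink* is a point where its slope changes.

**Definition 1 (Expressive number [7, 8])**
An architecture has *expressive number* $N$ if, for all distinct $x_1,\dots,x_N\in\mathbb R^n$ and all $y_1,\dots,y_N\in\mathbb R$, one of its networks computes a function $f$ with $f(x_j)=y_j$ for every $j$. The largest such $N$ is the *maximum expressive number* $\mathcal N(a_1,\dots,a_l)$.

Throughout, we put
$$a_0=1,\qquad W_i=\sum_{t=1}^{i}a_{t-1}a_t .$$
The following properties are known or routine.

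**P-1** The number $\mathcal N$ does not depend on $n$ [7]. Indeed, one can restrict a network to a line, and every finite set has an injective linear projection to a line. From now on $n=1$.

**P-2** $\mathcal N(a_1,\dots,a_l)\ge\mathcal N(a_s,\dots,a_t)$ for $1\le s\le t\le l$. On finitely many data, one neuron with a large bias carries a scalar through a layer, up to a shift.

**P-3** We may assume that the vector of incoming weights and bias of each hidden neuron has a coordinate equal to $\pm1$. Working from the input side, divide each nonzero vector by the absolute value of a nonzero coordinate, and multiply the outgoing weights by the same number. If the vector is zero, change the bias to $-1$. This works over any ordered field.

**P-4** $\mathcal N(a_1,\dots,a_l)\le W_l+a_l+1$. By P-3, the output vectors attainable on $N$ fixed inputs form a finite union of locally Lipschitz images of $\mathbb R^{W_l+a_l+1}$. For larger $N$, this union has measure zero in $\mathbb R^N$.

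We call P-4 the *parameter count*. It already excludes the growth $\Theta(\prod_i a_i)$ conjectured in [8] when $l\ge3$.

## 4 Upper Bound

As in [8], we test networks on data that go up and down.

**Definition 2 (Zigzag function)**
A function $f$ is *zigzag* on $x_1<\dots<x_N$ if the differences $f(x_{j+1})-f(x_j)$ are nonzero and alternate in sign.

The first lemma says that many kinks crowded around one input do the work of at most three.

**Lemma 1 (Crowded kinks)**
*Let $f$ be piecewise linear and zigzag on $x_1<\dots<x_N$. Let $J_1,\dots,J_P$ be convex sets, each containing at most one $x_j$. If $f$ has at most $M$ kinks in $(x_1,x_N)$ outside these sets, then $N\le M+3P+2$. This holds over any ordered field.*

*Proof.*
In each interval $(x_j,x_{j+1})$, choose a point $\xi_j$ that is not a kink and at which the slope has the sign of $f(x_{j+1})-f(x_j)$. For $2\le j\le N-1$, there is a kink $\kappa_j\in(\xi_{j-1},\xi_j)$. These $N-2$ kinks are distinct, and $x_{j-1}<\kappa_j<x_{j+1}$.

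A convex set containing $\kappa_j$ and $\kappa_{j'}$ with $j'\ge j+3$ contains both $x_{j+1}$ and $x_{j+2}$. So each $J_i$ contains at most three of the $\kappa_j$, and $N-2\le M+3P$. ∎

With two hidden layers, a neuron of the second layer can create $a_1+1$ new kinks. We show that it cannot keep all of them away from the kinks of the first layer.

**Theorem 2 (Upper bound for two hidden layers)**
*Suppose $x_1>0$ and $x_{j+1}\ge3x_j$ for all $j$. If a $(1,a_1,a_2,1)$ ReLU network is zigzag on $x_1,\dots,x_N$, then $N\le a_1a_2+3a_1+2$. In particular,*
$$\mathcal N(a_1,a_2)\le a_1a_2+3a_1+2.$$

*Proof.*
Let $b_1<\dots<b_p$ be the distinct kinks of the first layer's neurons in $(x_1,x_N)$, so that $p\le a_1$. Each interval $J_i=[b_i,3b_i)$ contains at most one input. Let $\sigma(g)$ be the output of a neuron of the second layer. By Lemma 1, it suffices to show that $\sigma(g)$ has at most $a_1$ kinks in $(x_1,x_N)\setminus\bigcup_iJ_i$.

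Suppose it has more. The $b_i$ cut $(x_1,x_N)$ into $p+1$ open intervals. On each of them $g$ is affine, so $\sigma(g)$ has at most one kink there, at a zero of $g$. Hence $p=a_1$, and $g$ has zeros
$$0<z_0<b_1<z_1<\dots<b_p<z_p,\qquad z_i\ge3b_i\quad(1\le i\le p),$$
at which its slopes $s_0,\dots,s_p$ are nonzero. Evaluating $g(b_i)$ from both sides gives
$$2b_i|s_i|\le|s_i|(z_i-b_i)=|s_{i-1}|(b_i-z_{i-1})<b_i|s_{i-1}|.$$
Thus
$$|s_i|<|s_{i-1}|/2\qquad(1\le i\le p).\tag{1}$$

Since $p=a_1$, the neurons of the first layer correspond one to one to the $b_i$. Let $\chi_i=1$ if the neuron with kink $b_i$ is active to the left of $b_i$, and let $\chi_i=0$ otherwise. This neuron changes the slope of $g$ by $s_i-s_{i-1}$ at $b_i$, so its contribution to $s_0$ is $-\chi_i(s_i-s_{i-1})$. Summing these contributions and putting $\chi_0=1$ and $\chi_{p+1}=0$, we obtain
$$\sum_{i=0}^{p}(\chi_i-\chi_{i+1})s_i=0 .$$
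The coefficients lie in $\{-1,0,1\}$ and add up to 1, so they are not all zero. By (1), the first nonzero term is larger in absolute value than all later terms together. This is a contradiction. ∎

In a deeper network, a neuron of the last hidden layer may have far more than $a_{l-1}+1$ kinks. Nevertheless, at most $a_{l-1}$ of them can lie at scales that the earlier layers do not already determine. To make this precise, we work in a real closed field $K\supset\mathbb R$.

**Definition 3 (Level)**
An element of $K$ is *infinite* if it exceeds every real number. Two infinite elements $u,v$ are equivalent if $u\le v^k$ and $v\le u^k$ for some positive integer $k$. The equivalence classes are called *levels*.

Every level is a convex subset of $K$. The next lemma is a special case of the valuation inequality, and is proved in Appendix A.2.

**Lemma 3 (Number of new levels)**
*Let $\mathbb R\subset E\subset E'\subset K$ be fields, and suppose $E'$ has transcendence degree at most $d$ over $E$. Then at most $d$ levels meet $E'$ without meeting $E$.*

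**Theorem 4 (Upper bound for any depth)**
*Let $l\ge2$ and $N=a_{l-1}a_l+3W_{l-1}+3$. There are real numbers $x_1<\dots<x_N$ on which no $(1,a_1,\dots,a_l,1)$ ReLU network is zigzag. In particular,*
$$\mathcal N(a_1,\dots,a_l)\le a_{l-1}a_l+3W_{l-1}+2.$$

*Proof.*
Suppose that for all real $x_1<\dots<x_N$, some network is zigzag on them. We reach a contradiction in three steps.

**Step 1: Pass to infinitely separated inputs.** The supposition is a first order sentence about ordered fields. By Tarski's transfer principle [2], such a sentence holds in $\mathbb R$ if and only if it holds in every real closed field.

Order the rational function field $\mathbb R(x_1,\dots,x_N)$ so that each $x_j$ exceeds all of $\mathbb R(x_1,\dots,x_{j-1})$, and let $K$ be its real closure. Then some network $f$ with parameters in $K$ is zigzag on $x_1,\dots,x_N$. These inputs lie in distinct levels, and every point of $(x_1,x_N)$ is infinite. We normalize the network by P-3.

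**Step 2: Count the levels of the earlier layers.** Let $E$ be the field generated over $\mathbb R$ by the weights and biases of the first $l-1$ hidden layers. Its transcendence degree is at most $W_{l-1}$. Call a level *old* if it meets $E$, and *new* otherwise. No level meets $\mathbb R$, so Lemma 3 shows that there are at most $W_{l-1}$ old levels.

By induction on the layers, the outputs of layer $l-1$ are piecewise linear, with all coefficients and all kinks in $E$. Indeed, each kink created by a ReLU is the zero of a nonconstant affine function with coefficients in $E$.

**Step 3: Count the kinks in new levels.** Let $\sigma(g)$ be the output of a neuron of layer $l$. Adjoining its weights and bias to $E$ gives a field $E'$ of transcendence degree at most $a_{l-1}$ over $E$. All kinks of $\sigma(g)$ lie in $E'$. By Lemma 3, they meet at most $a_{l-1}$ new levels.

A new level is convex and contains no kink of layer $l-1$. It therefore lies inside one affine piece of $g$, and contains at most one kink of $\sigma(g)$. Hence $f$ has at most $a_{l-1}a_l$ kinks in new levels.

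Apply Lemma 1 with the old levels as the sets $J_i$. It gives $N\le a_{l-1}a_l+3W_{l-1}+2$, a contradiction. ∎

Theorem 4 is stronger than the parameter count exactly when $a_l>2W_{l-1}+1$. It also applies to classification, since a network that is alternately positive and negative on the inputs is zigzag on them.

## 5 Lower Bound

Given finitely many data, call an affine function *steep* if its slope is larger in absolute value than that of every segment joining two data points. Our networks pass through the data along steep lines that alternately rise and fall. The next lemma shows that ReLUs switch between these lines at the right places.

**Lemma 5 (Switching between steep lines)**
*Let $(u_0,v_0),\dots,(u_q,v_q)$ be data points whose inputs increase ($\varepsilon=1$) or decrease ($\varepsilon=-1$). Let $F_j$ be a steep affine function through $(u_j,v_j)$ whose slope has sign $(-1)^j\varepsilon$. Then, for $1\le j\le q$, the function*
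$$g_j=(-1)^j(F_j-F_{j-1})$$
*is negative at $u_t$ for $t<j$ and positive at $u_t$ for $t\ge j$.*

*Proof.*
Put $\delta=|u_j-u_{j-1}|$. By steepness,
$$g_j(u_{j-1})=(-1)^j(v_j-v_{j-1})-|F_j'|\delta<0,$$
$$g_j(u_j)=(-1)^j(v_j-v_{j-1})+|F_{j-1}'|\delta>0.$$
The other signs follow because $g_j$ is affine. ∎

We also need to continue a line across a kink. Let $u<b<\tilde u$. Lines through $(u,v)$ and $(\tilde u,\tilde v)$ with slopes $s$ and $\tilde s$ meet at $b$ if and only if
$$s(b-u)+\tilde s(\tilde u-b)=\tilde v-v.\tag{2}$$
So either line determines the other. If one slope tends to infinity in absolute value, the other has the opposite sign and the same order of magnitude. This is uniform for $b$ in a compact subset of $(u,\tilde u)$.

For $b=(b_1<\dots<b_p)$, let $V(b)$ be the span of $1,\sigma(x-b_1),\dots,\sigma(x-b_p)$. It consists of the continuous functions that are constant to the left of $b_1$ and affine on each of $[b_1,b_2],\dots,[b_p,\infty)$. If the first layer consists of the neurons $\sigma(x-b_i)$, a neuron of the second layer can compute $\sigma(g)$ for any $g\in V(b)$.

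**Theorem 6 (Lower bound for two hidden layers)**
*If $a_2\ge3$, then $\mathcal N(a_1,a_2)\ge a_1(a_2+1)+1$.*

*Proof.*
Write $p=a_1$ and $q=a_2$. Let $(x_*,y_*)$ be the leftmost data point. Split the remaining data, from left to right, into $p$ consecutive groups of size $q+1$. Label group $i$ as $(x_{i,j},y_{i,j})$, $0\le j\le q$, with inputs increasing in $j$ for odd $i$ and decreasing in $j$ for even $i$. Put $\varepsilon_i=(-1)^{i-1}$. After negating all outputs if necessary, we may assume $y_*\le y_{1,0}$.

We will find $b_1\in(x_*,x_{1,0}]$, points $b_{i+1}$ strictly between groups $i$ and $i+1$, functions $F_0,\dots,F_q\in V(b)$ and a constant $c$ with the following properties.

- **(A)** On group $i$, the affine piece of $F_j$ passes through $(x_{i,j},y_{i,j})$, is steep, and has slope of sign $(-1)^j\varepsilon_i$.
- **(B)** $F_0(x_*)=y_*$.
- **(C)** $F_0+F_q=F_2+c$.

Step 1 constructs $b$ together with $F_0,F_2,F_q$. Step 2 constructs the other $F_j$, and Step 3 assembles the network.

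**Step 1.** Let $\lambda$ be large. Put $c=0$ if $q$ is even, and $c=\lambda^2$ if $q$ is odd. We write $t\asymp\lambda$ if, for all large $\lambda$, the ratio $t/\lambda$ lies between two positive constants that do not depend on $\lambda$.

Given a line $\ell$ through $(x_{i,2},y_{i,2})$, there are unique affine functions $A$ and $B$ such that
$$A+B=\ell+c,\qquad A(x_{i,0})=y_{i,0},\qquad B(x_{i,q})=y_{i,q}.$$
We call them the *companions* of $\ell$ of index $0$ and index $q$. Their slopes satisfy
$$\varepsilon_iA'=\frac{\ell(x_{i,q})+c-y_{i,0}-y_{i,q}}{|x_{i,q}-x_{i,0}|},\qquad \varepsilon_iB'=\frac{y_{i,0}+y_{i,q}-\ell(x_{i,0})-c}{|x_{i,q}-x_{i,0}|}.$$
Suppose $\varepsilon_i\ell'\asymp\lambda$. Since $0<2<q$, we have $\ell(x_{i,q})\asymp\lambda$ and $-\ell(x_{i,0})\asymp\lambda$. By the choice of $c$,
$$\varepsilon_iA'\to+\infty,\qquad(-1)^q\varepsilon_iB'\to+\infty\qquad(\lambda\to\infty).\tag{3}$$

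We now choose lines $\ell_i$ through $(x_{i,2},y_{i,2})$ with $\varepsilon_i\ell_i'\asymp\lambda$, by induction on $i$. Let $\ell_1$ have slope $\lambda$.

Suppose $\ell_i$ has been chosen and $i<p$. The gap between groups $i$ and $i+1$ is $I=[x_{i,e},x_{i+1,e}]$, where $e=q$ for odd $i$ and $e=0$ for even $i$. For $z\in I$, let $\ell^z$ be the line through $(x_{i+1,2},y_{i+1,2})$ that meets $\ell_i$ at $z$. The gap $I$ is a compact subset of $(x_{i,2},x_{i+1,2})$. So (2) gives $\varepsilon_{i+1}(\ell^z)'\asymp\lambda$, uniformly in $z\in I$.

Let $Q$ and $Q^z$ be the companions of index $e$ of $\ell_i$ and $\ell^z$. By (3), for large $\lambda$ they are steep and have slopes of opposite signs, for every $z\in I$. The function $D(z)=Q(z)-Q^z(z)$ is continuous on $I$, and
$$D(z)=\begin{cases}y_{i,e}-y_{i+1,e}+(Q^z)'\,|I|&(z=x_{i,e}),\\ y_{i,e}-y_{i+1,e}+Q'\,|I|&(z=x_{i+1,e}).\end{cases}$$
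By steepness these two values have opposite signs. Let $b_{i+1}$ be a zero of $D$ in the interior of $I$, and put $\ell_{i+1}=\ell^{b_{i+1}}$.

At $b_{i+1}$, the lines $\ell_i$ and $\ell_{i+1}$ agree, and so do their companions of index $e$. The other companions then agree as well, because $A+B=\ell+c$.

Let $A_1$ be the companion of index $0$ of $\ell_1$. It is steep and increasing, so $A_1(x_*)<y_*\le A_1(x_{1,0})$. Choose $b_1\in(x_*,x_{1,0}]$ with $A_1(b_1)=y_*$.

Fix a sufficiently large $\lambda$. Join the lines $\ell_i$ at $b_2,\dots,b_p$ to form $F_2$, and join their companions to form $F_0$ and $F_q$. Extend all three as constants to the left of $b_1$. They belong to $V(b)$ and satisfy (A), (B) and (C).

**Step 2.** The points $b_i$ are now fixed. For $j\notin\{0,2,q\}$, start with the line of slope $(-1)^j\mu$ through $(x_{1,j},y_{1,j})$. Continue it across $b_2,\dots,b_p$ through the points $(x_{i,j},y_{i,j})$, using (2), and extend it as a constant to the left of $b_1$. For large $\mu$, the resulting $F_j\in V(b)$ satisfies (A).

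**Step 3.** Put $g_j=(-1)^j(F_j-F_{j-1})$ and
$$f=F_0+\sum_{j=1}^q(-1)^j\sigma(g_j).$$
By (A) and Lemma 5, the sum telescopes at each data point of a group:
$$f(x_{i,t})=F_0(x_{i,t})+\sum_{j=1}^{t}(F_j-F_{j-1})(x_{i,t})=y_{i,t}.$$
The affine piece of $g_j$ on the first group is increasing and is negative at $x_{1,0}$. Hence $g_j(x_*)=g_j(b_1)<0$, and (B) gives $f(x_*)=y_*$.

It remains to remove the term $F_0$, which would otherwise need a neuron of its own. Put $G_j=g_j$ for $j\le2$ and $G_j=-g_j$ for $j\ge3$. Apply $\sigma(g_j)=g_j+\sigma(-g_j)$ for $j\ge3$. The terms outside the ReLUs add up to $F_0+F_q-F_2$, which equals $c$ by (C). Therefore
$$f=c+\sum_{j=1}^q(-1)^j\sigma(G_j).\tag{4}$$
Since each $G_j$ lies in $V(b)$, this is a $(1,p,q,1)$ network. ∎

Theorem 6 is optimal among one-input networks whose first layer weights all have the same sign, as they do in [8]. Such a network is constant on a half-line and has at most $a_1(a_2+1)$ other pieces, while a zigzag on $N$ inputs needs $N-1$ nonconstant pieces. In particular, $\mathcal N(1,a_2)=a_2+2$ for $a_2\ge3$.

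Next we treat a wide layer between two other hidden layers. Its neurons serve twice. On the right part of the data, they act as the first layer of Theorem 6. On the left part, they switch between steep lines.

**Theorem 7 (Lower bound for three hidden layers)**
*If $a_2\ge2$ and $a_3\ge3$, then $\mathcal N(a_1,a_2,a_3)\ge(a_1+a_3)(a_2-1)+1$.*

*Proof.*
Write $p=a_1$, $k=a_2-1$ and $q=a_3$. Call the leftmost $(p-1)k$ data the *left part*, and the remaining $k(q+1)+1$ data the *right part*. Let $x_*$ be the first input of the right part.

Split the left part into $p-1$ consecutive groups of size $k$. Fix $b_1<\dots<b_p<x_*$ so that group $i$ lies in $(b_i,b_{i+1})$. Label group $i$ as $(u_{i,j},v_{i,j})$, $1\le j\le k$, with inputs increasing in $j$ if $p-i$ is even and decreasing in $j$ otherwise.

**Step 1: The right part.** Apply the construction of Theorem 6 to the right part, with widths $(k,q)$ and large $\lambda$. If it requires negating the outputs, negate those of the left part too. We obtain kinks $\beta_1<\dots<\beta_k$ and functions
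$$G_t=\gamma_{t,0}+\sum_{j=1}^k\gamma_{t,j}\sigma(x-\beta_j),\qquad F_2=\phi_0+\sum_{j=1}^k\phi_j\sigma(x-\beta_j),$$
such that (4) fits the right part. By (C),
$$c+\sum_{t=1}^q(-1)^tG_t=c+(F_2-F_0)-(F_q-F_2)=F_2.$$
Comparing coefficients gives
$$\phi_0=c+\sum_t(-1)^t\gamma_{t,0},\qquad \phi_j=\sum_t(-1)^t\gamma_{t,j}\quad(j\ge1).\tag{5}$$

Let $\ell_1,\dots,\ell_k$ be the lines forming $F_2$, and let $\ell_0$ be the constant $\phi_0$. For $j\ge1$, the line $\ell_j$ passes through the data point $(x_{j,2},y_{j,2})$ of the right part, and $(-1)^{j-1}\ell_j'\asymp\lambda$. Consequently,
$$\ell_j-\ell_{j-1}=\phi_j(x-\beta_j),\qquad(-1)^{j-1}\phi_j>0 .$$
Also, $\phi_0=\ell_1(\beta_1)\le\ell_1(x_{1,0})$, which tends to $-\infty$ as $\lambda\to\infty$.

**Step 2: The left part.** Put $L_0=\phi_0$. For $j\ge1$, continue $\ell_j$ to the left across $b_p,\dots,b_2$ by (2). This gives $L_j\in V(b)$ with $L_j=\ell_j$ on $[b_p,\infty)$ and $L_j(u_{i,j})=v_{i,j}$ for all $i$. For large $\lambda$, its piece on group $i$ is steep and has slope of sign $(-1)^{j-1}(-1)^{p-i}$. Define
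$$h_j=(L_j-L_{j-1})/\phi_j\in V(b)\qquad(1\le j\le k).$$
On the right part, $h_j(x)=x-\beta_j$.

On the left part, $h_j(u_{i,r})$ is negative for $r<j$ and positive for $r\ge j$. For $j\ge2$, this is Lemma 5 with the indices shifted by one. For $j=1$, it follows from $L_1(u_{i,r})\ge v_{i,1}>\phi_0$, which holds for large $\lambda$. Hence
$$\phi_0+\sum_{j=1}^k\phi_j\sigma(h_j(u_{i,r}))=L_r(u_{i,r})=v_{i,r}.\tag{6}$$

**Step 3: The network.** Put $h_0=1-\sigma(x-b_p)/(x_*-b_p)\in V(b)$. Then $\sigma(h_0)$ equals 1 on the left part and 0 on the right part. Take the neurons $\sigma(x-b_i)$ as the first layer and $\sigma(h_0),\dots,\sigma(h_k)$ as the second. Define
$$\widetilde G_t=\gamma_{t,0}+\sum_{j=1}^k\gamma_{t,j}\sigma(h_j)+M_t\,\sigma(h_0),\qquad f=c+\sum_{t=1}^q(-1)^t\sigma(\widetilde G_t).$$
Here the constants $M_t>0$ satisfy $\sum_t(-1)^tM_t=0$, which is possible because both signs occur. We multiply them by a common factor so large that every $\widetilde G_t$ is positive on the left part.

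On the right part, $\widetilde G_t=G_t$, so $f$ fits the data. On the left part, every neuron of the third layer is active and the $M_t$ cancel, so $f$ fits the data by (5) and (6). Thus $f$ is the required $(1,p,k+1,q,1)$ network. ∎

Combining the bounds gives the growth rates announced in the introduction.

**Theorem 8 (One wide hidden layer)**
*Let $l\ge2$ and $a_0=1$. Fix all hidden widths except $a_i$, and let $a_i\to\infty$. With constants depending only on the fixed widths, the following hold.*

1. *If $i=l$, then $\mathcal N(a_1,\dots,a_l)=a_{l-1}a_l+O(1)$.*
2. *If $i<l$ and $a_{i+1}\ge3$, then $\mathcal N(a_1,\dots,a_l)=(a_{i-1}+a_{i+1})a_i+O(1)$.*

*Proof.*
In the first case, the upper bound is Theorem 4, since $W_{l-1}$ does not depend on $a_l$. The lower bound follows from P-2 and Theorem 6, applied to the last two hidden layers.

In the second case, the upper bound is P-4. For $i=1$, the lower bound follows from P-2 and Theorem 6. For $i>1$, it follows from P-2 and Theorem 7, applied to layers $i-1$, $i$ and $i+1$. ∎

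## 6 Conclusion

For single output ReLU networks with two hidden layers and $a_2\ge3$, the maximum expressive number exceeds Inoue's bound $a_1a_2$ by at least $a_1+1$ and at most $\min\{a_1+a_2+1,\ 3a_1+2\}$. At every depth $l\ge2$, with the other widths fixed, the rate of $a_{l-1}$ data points per neuron of the last hidden layer cannot be improved, even for binary labels. Widening an earlier layer attains the parameter count up to an additive constant, provided the next layer has at least three neurons.

We have not determined the excess $\mathcal N(a_1,a_2)-a_1a_2$ for large $a_2$, where the coefficient of $a_1$ lies between 1 and 3. Our results also leave open the exact growth rates for several outputs, and for a wide layer followed by a hidden layer of width at most two when $l\ge3$.

## References

[1] S. Abhyankar. On the valuations centered in a local domain. *American Journal of Mathematics*, 78, 1956.

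[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163, 2014.

[4] K. K. Chen. The upper bound on knots in neural networks. Preprint, 2016.

[5] R. DeVore, B. Hanin, and G. Petrova. Neural network approximation. *Acta Numerica*, 30, 2021.

[6] G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Transactions on Neural Networks*, 14, 2003.

[7] K. Inoue. Expressive power of neural networks by the number of data that can be expressed. *IEICE*, J102-D(6), 2019. In Japanese.

[8] K. Inoue. Expressive numbers of two or more hidden layer ReLU neural networks. *International Journal of Networking and Computing*, 10(2):293–307, 2020.

[9] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.

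[10] G. Plonka, Y. Riebe, and Y. Kolomoitsev. Spline representation and redundancies of one-dimensional ReLU neural network models. arXiv:2207.14609, 2022.

[11] J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. Preprint, 2023.

[12] E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9, 1997.

[13] G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.

[14] X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

[15] C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In *Advances in Neural Information Processing Systems 32*, 2019.

## A Appendix

### A.1 Second hidden layers of width at most two

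**Theorem 9 (Narrow second layer)**
*If $a_2\le2$, then $\mathcal N(a_1,a_2)\le a_2(a_1+1)+1$.*

*Proof.*
The kinks of the first layer cut $\mathbb R$ into at most $a_1+1$ intervals. On each of them, the network is a constant plus a linear combination of $a_2$ ReLUs of affine functions. If $a_2=1$, it is monotone there.

If $a_2=2$, it has at most three pieces there. If it has three, then either both neurons are inactive on one piece, or the activation patterns are $(1,0),(1,1),(0,1)$ up to reversal. In the first case one slope is zero. In the second case the middle slope is the sum of the other two. Either way, the three slopes do not alternate strictly in sign, so the interval splits into at most two intervals of monotonicity.

Thus $\mathbb R$ splits into at most $a_2(a_1+1)$ intervals of monotonicity. A zigzag on $N$ inputs needs $N-1$ of them. ∎

Together with the bound $a_1a_2$ of [8] and Theorem 8, this shows that $\mathcal N(a_1,a_2)/a_1$ tends to $a_2$ when $a_2\le2$, and to $a_2+1$ when $a_2\ge3$, as $a_1\to\infty$.

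### A.2 Proof of Lemma 3

Suppose that $z_0<\dots<z_d$ are elements of $E'$ in distinct levels, none of which meets $E$. They satisfy a nonzero polynomial equation over $E$, which must have $t\ge2$ nonzero terms. The terms add up to zero, so the two largest absolute values differ by a factor of at most $t$. Taking their quotient gives a positive $e\in E$ and integers $n_0,\dots,n_d$, not all zero, such that
$$1/t\le e\,u\le t,\qquad u=\prod_{i=0}^dz_i^{n_i}.$$

Let $h$ be the largest index with $n_h\ne0$. After inverting the quotient if necessary, we have $n_h>0$. The elements $z_i$ with $i<h$ lie in lower levels than $z_h$, so
$$z_h^{-1/2}\le\prod_{i<h}z_i^{n_i}\le z_h^{1/2}.$$
Therefore $z_h^{1/2}\le u\le z_h^{n_h+1}$, and $u$ lies in the level of $z_h$. Since $u/t\le1/e\le tu$, the element $1/e\in E$ lies in that level too. This contradicts the choice of $z_h$. ∎
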